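# Exponentially small SDC contraction factors on Radau grids by flexible DIRK sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral deferred correction with DIRK sweeps leaves two real lower triangular matrices per sweep to be chosen. We study how fast the iteration can contract for Dahlquist's equation on $n\ge2$ Radau-IIa points, uniformly on the negative real axis. If one sweep is repeated, the worst case spectral radius is at least $1/70$. If two sweeps alternate, it can be made exponentially small in $n$. For long blocks of different sweeps, the optimal contraction factor per sweep tends to $\kappa_n^n$, where $\kappa_n$ is determined by the poles of the stability function and $\kappa_n\to\sqrt2-1$. Reducing the error norm by a factor $\epsilon$ takes $\Theta(1+n^{-1}\log\epsilon^{-1})$ sweeps. The results concern exact arithmetic, with no restriction on the size of the coefficients.

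**Keywords** spectral deferred correction · diagonally implicit Runge-Kutta · contraction rate · rational approximation

**Mathematics Subject Classification** 65L06 · 65F10 · 41A20

## 1 Introduction

Spectral deferred correction (SDC) methods [6] approach the solution of a collocation scheme on $n$ nodes by a sequence of sweeps. Each sweep passes once through the nodes and solves one implicit system at each of them. On linear problems this is a preconditioned fixed point iteration [10]. Weiser [17] turned this view into a design principle: any pair of lower triangular matrices defines a sweep of diagonally implicit Runge-Kutta (DIRK) type, and the pair should be chosen for its contraction. Besides the choice by LU decomposition, he posed the problem of minimizing the worst case contraction on the negative real axis, both for one sweep and for flexible blocks of different sweeps. He treated these problems by local numerical optimization for small $n$, and saw little gain beyond two sweeps per block.

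Most of the analysis of such designs concerns the stiff and the non-stiff limit. Triangular iterations with nilpotent stiff limit go back to [8, 9]. Čaklović et al. [3] found a block of $n$ diagonal sweeps that annihilates the error in the stiff limit, and Bronasco et al. [2] constructed sweeps that gain two orders each. Outside the SDC framework there are preconditioners whose condition numbers are bounded uniformly in the stiffness and depend on $n$ weakly [15] or not at all [14]. These bounds guarantee a fixed error reduction per $\mathcal O(n)$ solves, which amounts to $\mathcal O(n\log\epsilon^{-1})$ solves for a reduction by $\epsilon$. The optimal values of the design problems in [17] appear to be unknown, even in order of magnitude.

Here we determine their size. As in [17], we consider Dahlquist's equation on the negative real axis and Radau-IIa points, and let both real triangular matrices vary without restriction. Section 2 states the problems. In Section 3 we show that no single sweep has a worst case spectral radius below $1/70$, and that no block of $m$ sweeps has one below $\kappa_n^{nm}$. The main construction is in Section 4. Up to an arbitrarily small perturbation, a block can be given just one nonzero eigenvalue, and this eigenvalue can be prescribed as a rational function of high degree. In Section 5 we deduce that two alternating sweeps reach a spectral radius $Ce^{-cn}$, and that $\kappa_n^n$ is the exact optimal factor per sweep as $m\to\infty$. Section 6 gives a norm bound that is uniform in $n$. It shows that $\Theta(n+\log\epsilon^{-1})$ solves, arranged in forward sweeps, are necessary and sufficient. We make no claim about the stability of the constructed sweeps in floating point arithmetic.

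## 2 The design problem for sweep blocks

### 2.1 DIRK sweeps on Dahlquist's equation

Let $n\ge2$, and let $0<c_1<\dots<c_n=1$ be the Radau-IIa points. The differentiation matrix $D^d$ maps $(y(c_i))_i$ to $(y'(c_i))_i$ for polynomials $y\in\mathbb P_n$ with $y(0)=0$. Its inverse $Q$ is the Runge-Kutta matrix. For $\dot y=\lambda y$, step size $\tau$ and $z=\tau\lambda$, a sweep multiplies the iteration error by
$$
G(z)=I-(\hat D-z\hat S)^{-1}(D-zS), \tag{2.1}
$$
see [17, Section 2]. In the differentiation based variant (DSDC), $(D,S)=(D^d,I)$. In the quadrature based variant (QSDC), $(D,S)=(\hat D_E,\hat D_EQ)$, where $\hat D_E$ is the invertible lower bidiagonal matrix of backward difference quotients. All results below hold for both variants.

A *sweep* is a pair of real lower triangular matrices $\hat D,\hat S$ with $\hat D_{ii}\hat S_{ii}>0$ for all $i$. Then $G$ is continuous on $[-\infty,0]$. A *block* of $m$ sweeps has the iteration matrix $E=G_m\cdots G_1$. The objectives of [17, Section 4] are spectral radius, norm, and final time error. With the Euclidean norm, their optimal values over all blocks of $m$ sweeps are
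$$
J^{\rho}_{n,m}=\inf\sup_{z\le0}\rho(E(z)),\qquad
J^{\rm norm}_{n,m}=\inf\sup_{z\le0}\|E(z)\|,\qquad
J^{\rm end}_{n,m}=\inf\sup_{z\le0}\|e_n^TE(z)\|.
$$
The second value is at least as large as the other two.

### 2.2 Poles of the collocation scheme

We use the following facts from [7]. The Radau quadrature has positive weights $b_i$ and is exact on $\mathbb P_{2n-2}$. By algebraic stability, $\langle Qx,x\rangle_b\ge0$ in the inner product with weights $b_i$, and hence also $\langle D^dx,x\rangle_b\geq 0$. The stability function $e_n^T(I-zQ)^{-1}\mathbf 1$ is the $(n-1,n)$ Padé approximant of $e^z$, which is in lowest terms. Its poles $\mu_1,\dots,\mu_n$ are the eigenvalues of $D^d$, and
$$
\omega(x):=\det(D^d+xI)=\sum_{j=0}^n\binom nj\frac{(2n-1-j)!}{(n-1)!}\,x^j. \tag{2.2}
$$
This polynomial is a multiple of the numerator of the $(n,n-1)$ Padé approximant. Saff and Varga proved that the numerator of the $(n,\nu)$ approximant has no zeros $x+\mathrm iy$ with $y^2<4(\nu+1)(x+\nu+1)$ [11], and that its zeros have modulus less than $n+\nu+4/3$ [12]. For $\nu=n-1$ this gives
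$$
\operatorname{Re}\sqrt{\mu_i}\ge\sqrt n,\qquad n\le|\mu_i|<p_*:=2n+\tfrac13. \tag{2.3}
$$

The Lagrange polynomials $\ell_i\in\mathbb P_{n-1}$ of the nodes satisfy $\int_0^1\ell_i^2=b_i\le1$. Expansion in Legendre polynomials shows that $b_i\ge n^{-2}$ and that the monomial coefficients of $\ell_i$ are bounded by $e^{\mathcal O(n)}$.

**Lemma 2.1**

(a) *The $\mu_i$ are distinct, and $\min_i|\mu_i/n-2\mathrm i|\to0$ as $n\to\infty$.*

(b) *Every right or left eigenvector of $D^d$ has a nonzero last component. The left eigenvector with last component $1$ is $\beta(\mu_i)$, where $\beta$ is analytic on $\mathbb C\setminus\{0\}$ and $\|\beta(\mu)\|\le e^{\mathcal O(n)}$ for $|\mu|\ge n/2$.*

*Proof* Part (a) is classical, see [13], and has a short proof. By (2.2),
$$
x\omega''-(x+2n-1)\omega'+n\omega=0,
$$
so the zeros of $\omega$ are simple. The function $F_n(x)=\omega'(nx)/\omega(nx)=\frac1n\sum_i(x+\mu_i/n)^{-1}$ satisfies
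$$
x(F_n^2+F_n'/n)-(x+2-1/n)F_n+1=0.
$$
Suppose that a fixed disc around $-2\mathrm i$ is free of poles of $F_n$ along a subsequence. Montel's theorem then yields an analytic limit $F$ with $(2xF-x-2)^2=x^2+4$. This is impossible, since the right hand side has a simple zero in the disc.

(b) A right eigenvector with vanishing last component would remove a pole from the stability function. Write a left eigenvector for $\mu$ as $(b_j\psi(c_j))_j$ with $\psi\in\mathbb P_{n-1}$. For $y\in\mathbb P_n$ with $y(0)=0$, the quadrature integrates $(\psi y)'$ exactly, so
$$
\sum_jb_j(\psi'+\mu\psi)(c_j)\,y(c_j)=\psi(1)y(1).
$$
Hence $\psi'+\mu\psi=\psi(1)\ell_n/b_n$. The only polynomial solution is $\psi=\psi(1)\psi_\mu$ with
$$
\psi_\mu=b_n^{-1}\sum_{l=0}^{n-1}(-1)^l\mu^{-l-1}\ell_n^{(l)}.
$$
Thus $\psi(1)\ne0$, and we can take $\beta(\mu)=(b_j\psi_\mu(c_j)/b_n)_j$. The bound follows from $|\ell_n^{(l)}|\le n^le^{\mathcal O(n)}$ on $[0,1]$. ∎

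## 3 Lower bounds for the contraction

*A single sweep.* The determinant of $I-G$ depends only on the diagonals of $\hat D$ and $\hat S$. This limits the contraction, an idea that occurs for related iterations in [4, 5].

**Theorem 3.1** *For all $n\ge2$, $J^\rho_{n,1}\ge1/70$.*

*Proof* Let $\rho(G(z))\le\varrho<1$ for all $z\le0$, and put $\hat\omega(x)=|\det(\hat D+x\hat S)/\det S|$. Since $S^{-1}D=D^d$, we have $|\det(I-G(-x))|=\omega(x)/\hat\omega(x)$. Therefore
$$
1-\varrho\le(\omega(x)/\hat\omega(x))^{1/n}\le1+\varrho\qquad\text{for }x\ge0.
$$
As a geometric mean of positive affine functions, $\hat\omega^{1/n}$ is concave, so
$$
\hat\omega(x)^{1/n}\ge\hat\omega(0)^{1/n}+x\lim_{t\to\infty}\hat\omega(t)^{1/n}/t.
$$
At $x_0=\omega(0)^{1/n}$ the right hand side is at least $2x_0/(1+\varrho)$. Consequently,
$$
\Big(\frac{1-\varrho}{1+\varrho}\Big)^n\le\frac{\omega(x_0)}{(2x_0)^n}=2^{-n}\sum_{j=0}^n\binom nje^{a_j},\qquad e^{a_j}=x_0^j\,\frac{(2n-1-j)!}{(2n-1)!}.
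$$
Here $a_0=a_n=0$ and $a_{j+1}-2a_j+a_{j-1}=\log\frac{2n-j}{2n-1-j}\ge\frac1{2n}$. It follows that
$$
a_j\le-\frac{j(n-j)}{4n}=-\frac n{16}+\frac{(2j-n)^2}{16n}.
$$
Under the symmetric binomial distribution, the even moments of $(2j-n)/\sqrt n$ are bounded by those of a standard normal variable $\xi$, and $\mathbb E\,e^{\xi^2/16}=\sqrt{8/7}$. Hence
$$
\frac{\omega(x_0)}{(2x_0)^n}\le e^{-n/16}\sqrt{8/7}<1. \tag{3.1}
$$
We obtain $(1-\varrho)/(1+\varrho)\le e^{-1/16}(8/7)^{1/4}<69/71$, which proves the claim. ∎

*Sweep blocks.* For $p>0$ let $\theta_p(z)=(\sqrt p-\sqrt z)/(\sqrt p+\sqrt z)$. This function maps $\mathbb C\setminus(-\infty,0]$ conformally onto the unit disc. We define
$$
\kappa_n=\inf_{N\ge1}\ \inf_{p_1,\dots,p_N>0}\ \max_i\ \prod_{j=1}^N|\theta_{p_j}(\mu_i)|^{1/N}. \tag{3.2}
$$
The next bound is a matrix version of the maximum principle argument used in rational approximation [16].

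**Theorem 3.2** *For all $m\ge1$, $J^\rho_{n,m}\ge\kappa_n^{nm}$ and $J^{\rm end}_{n,m}\ge C_n\kappa_n^{nm}$, where $C_n>0$ does not depend on $m$.*

*Proof* Let $p_1,\dots,p_{nm}$ be the quotients $\hat D_{ii}/\hat S_{ii}$ of all sweeps in the block, and let $\Theta=\prod_j\theta_{p_j}$. As a function of $\sqrt z$, the matrix $F=\Theta E$ is rational and bounded in the closed right half plane. On the boundary, $z\le0$ and $|\Theta|=1$. The right eigenvector $x$ of $D^d$ for $\mu_i$ is annihilated by $D-\mu_iS$, so $F(\mu_i)x=\Theta(\mu_i)x$ whenever $\Theta(\mu_i)\ne0$.

Apply the maximum principle to $\operatorname{tr}F^l$ and use $\rho(F)=\limsup_l|\operatorname{tr}F^l|^{1/l}$. This gives $|\Theta(\mu_i)|\le\sup_{z\le0}\rho(E(z))$. Applying it to $e_n^TFx$ gives
$$
|\Theta(\mu_i)|\,|e_n^Tx|\le\|x\|\sup_{z\le0}\|e_n^TE(z)\|.
$$
Both claims follow from (3.2) and Lemma 2.1(b). ∎

Let $\phi_n=\max_i|\arg\mu_i|$ and $\alpha_n=\sqrt{n/p_*}\ge\sqrt{6/13}$. We put $\zeta_i=\sqrt{\mu_i/p_*}$ and $w_i=\theta_{p_*}(\mu_i)=(1-\zeta_i)/(1+\zeta_i)$. By (2.3),
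$$
|\zeta_i|<1,\qquad\operatorname{Re}\zeta_i\ge\alpha_n. \tag{3.3}
$$

**Lemma 3.1** *We have*
$$
0<\tan\frac{\phi_n}4\le\kappa_n\le\max_i|w_i|\le\sqrt{\frac{1-\alpha_n}{1+\alpha_n}}<0.44,
$$
*and the four quantities depending on $n$ tend to $\sqrt2-1$.*

*Proof* If all $\mu_i$ were real, $\omega^{1/n}$ would be concave on $[0,\infty)$, contradicting (3.1). Hence $\phi_n>0$. The lower bound follows from $\min_p|\theta_p(\mu)|=\tan(|\arg\mu|/4)$. The upper bounds follow from the choice $N=1$, $p_1=p_*$ and (3.3). Finally, $\liminf\phi_n\ge\pi/2$ by Lemma 2.1(a), and $\alpha_n\to1/\sqrt2$. ∎

## 4 Sweep blocks with a single nonzero eigenvalue

We treat both SDC variants at once by setting
$$
\begin{aligned}
K&=D^d,& s&=-z,& P&=\hat D+s\hat S&&\text{for DSDC},\\
K&=Q,& s&=-1/z,& P&=\hat D_E^{-1}(\hat S+s\hat D)&&\text{for QSDC}.
\end{aligned}
$$
Then $G=I-P^{-1}A$ with $A=K+sI$ and $s\in[0,\infty]$. Let $q(s)=\det A$. Its zeros $\sigma_i$ correspond to the $\mu_i$.

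A *pencil* is a real matrix polynomial in $s$ of degree at most one. A matrix polynomial is *monic* if its leading coefficient is $I$. A triangular pencil is *admissible* if every diagonal entry is a nonzero multiple of some $s+p$ with $p>0$. The sweeps correspond exactly to the admissible lower triangular pencils $P$.

We follow the residual $r$, which is $A$ times the error. A sweep computes $\delta=P^{-1}r$ and leaves the residual $r'=r-A\delta=(P-A)\delta$. The residual map of a block is $AEA^{-1}$.

Let $\mathcal R_N$ be the set of real rational functions $\varphi$ that can be written with a denominator $\prod_{j=1}^N(s+p_j)$, $p_j>0$, and satisfy
$$
\varphi(\infty)=0,\qquad\varphi(\sigma_i)=1\quad(i=1,\dots,n). \tag{4.1}
$$
These are the candidates for the nonzero eigenvalue. The numerator of $1-\varphi$ is a monic multiple of $q$. Keeping it fixed and moving the $p_j$ slightly changes $\varphi$ arbitrarily little on $[0,\infty]$. In this section we may therefore assume that the $-p_j$ are distinct and different from the $\sigma_i$.

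### 4.1 Reduction to half the size

The second half of the unknowns will serve as a work space. Whatever is added to it reappears in the first half of the residual, where the next sweep starts. Let $k=\lfloor n/2\rfloor$, and partition vectors and matrices into blocks of sizes $k$, $n-2k$, $k$. For even $n$, all terms involving the second block are absent.

**Lemma 4.1** *After a real lower triangular similarity transformation and a reversal of the order within the third block,*
$$
K=\begin{pmatrix}K_{11}&0&I\\K_{21}&\gamma&0\\K_{31}&K_{32}&K_{33}\end{pmatrix}\qquad\text{with }\gamma>0. \tag{4.2}
$$

*Proof* For $j\le k$, the upper right $j\times j$ corner of $K$ is nonsingular. For $K=D^d$, a kernel vector gives $y\in\mathbb P_n$ with zeros $0,c_1,\dots,c_{n-j}$, of which $c_1,\dots,c_j$ are double. Thus $y=0$. For $K=Q$, it gives $y\in\mathbb P_n$ with $y'=0$ at $c_1,\dots,c_{n-j}$ and $y=0$ at $0,c_1,\dots,c_j$. Rolle's theorem provides $j$ further zeros of $y'$, and again $y=0$.

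The blocks $(1,2)$ and $(2,3)$ of $X^{-1}KX$ vanish for
$$
X=\begin{pmatrix}I&0&0\\K_{23}K_{13}^{-1}&1&0\\0&-K_{13}^{-1}K_{12}&I\end{pmatrix}, \tag{4.3}
$$
and the block $(1,3)$ is unchanged. After the reversal, this block has nonzero leading principal minors and hence a triangular factorization $K_{13}=L_0U_0$. The similarity $\operatorname{diag}(L_0,1,U_0^{-1})$ is lower triangular in the original order and produces (4.2).

For odd $n$, let $x$ be the middle column of $X$. The first $k$ components of $x$ and $Kx$ vanish, and the next ones are $1$ and $\gamma$. The two vectors are thus, in one order or the other, the values and the derivatives of a multiple of $t\prod_{i\le k}(t-c_i)^2$. Hence $\gamma$ or $1/\gamma$ equals
$$
\frac1{c_{k+1}}+\sum_{i\le k}\frac2{c_{k+1}-c_i}>1. \tag{4.4}
$$
In particular $\gamma>0$. ∎

Lower triangular similarities preserve the set of sweeps, so we work with (4.2). The third diagonal block of $P$ now has to be upper triangular. We introduce the reduced operator and the reduced residual
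$$
M=A_{33}A_{11}-K_{31}+\frac{K_{32}K_{21}}{s+\gamma},\qquad g=A_{33}r_1-r_3+\frac{K_{32}r_2}{s+\gamma}. \tag{4.5}
$$
If $r=Ax$, then $g=Mx_1$. Consequently,
$$
M^{-1}=-(A^{-1})_{13}=-\sum_{i=1}^n\frac{v_i\tilde v_i^T}{s-\sigma_i},\qquad\lim_{s\to\infty}s^2M^{-1}=I. \tag{4.6}
$$
Here $v_i$ is the first block of a right eigenvector of $K$, and $\tilde v_i$ is the third block of a left eigenvector. A lower triangular similarity only rescales the last component of a left eigenvector. Lemma 2.1(b) therefore gives $e_1^T\tilde v_i\ne0$.

**Lemma 4.2** *Let $L$ and $U$ be admissible lower and upper triangular $k\times k$ pencils, at least one of them monic. Let either $H=0$, or $M-H$ be a monic quadratic matrix polynomial. Then there is a sweep $\mathcal S(L,U,H)$ that maps every residual with $r_2=0$ to one with*
$$
r_2'=0,\qquad g'=g-M\delta_1,\qquad Ur_1'=g'+H\delta_1,\qquad\text{where }\delta_1=L^{-1}r_1. \tag{4.7}
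$$
*For $H=0$ this holds without the assumption $r_2=0$.*

*Proof* Take
$$
P=\begin{pmatrix}L&0&0\\K_{21}&s+\gamma&0\\P_{31}&P_{32}&U\end{pmatrix}.
$$
From $r'=r-A\delta$ we get $g'=g-M\delta_1$. From $r'=(P-A)\delta$ we get $r_2'=0$ and
$$
\begin{aligned}
Ur_1'-g'&=(U-A_{33})r_1'+r_3'\\
&=\big[(U-A_{33})(L-A_{11})+P_{31}-K_{31}\big]\delta_1+(P_{32}-K_{32})\delta_2 .
\end{aligned}
$$
One factor of the product in brackets is constant, so $P_{31}$ can make the bracket any pencil. For $H=0$, choose $P_{32}=K_{32}$. Otherwise choose $P_{32}=0$. If $r_2=0$, then $\delta_2=-K_{21}\delta_1/(s+\gamma)$, and the last term supplies the part of $H$ that is not a pencil. ∎

In particular, $\mathcal S(L,U,0)$ maps all residuals into
$$
\mathcal V_U=\{r:\ r_2=0,\ Ur_1=g\}.
$$
For each finite $s\ge0$, the vector $g$ serves as a coordinate on this subspace.

### 4.2 Two sweeps

The next lemma describes approximate inverses of $M$ that two sweeps can apply.

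**Lemma 4.3** *Let*
$$
Y=\sum_{j=1}^{3k}\frac{a_jd_j^T}{s+p_j},\qquad\lim_{s\to\infty}s^2Y=I,
$$
*with $a_j,d_j\in\mathbb R^k$ and distinct $p_j>0$. Assume that the matrix $(a_1,\dots,a_k)$ is lower triangular and that $d_{2k+1},\dots,d_{3k}$ are linearly independent. Then there are monic admissible upper and lower triangular pencils $U_1,L_1$ with the following property. For every $\epsilon>0$ there are admissible upper and lower triangular pencils $U_2,L_2$ and a pencil $Z$ such that*
$$
\tilde Y=\big(I+(U_2L_2)^{-1}Z\big)(U_1L_1)^{-1}
$$
*satisfies $(1+s)^2\|Y-\tilde Y\|\le\epsilon$ for all $s\ge0$.*

*Proof* Let $W$ have the rows $d_{2k+1}^T,\dots,d_{3k}^T$, numbered so that its leading principal minors are nonzero. Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the diagonal matrices of the three consecutive groups of $k$ numbers $p_j$.

We choose an upper triangular matrix $C$ with constant diagonal $p>0$ such that $V=WC-\Lambda_3W$ is lower triangular. In column $j$ this is a linear system for the $j-1$ entries of $C$ above the diagonal, and its matrix is a leading block of $W$. The resulting $V_{jj}$ is affine in $p$, with a slope that is a quotient of leading minors of $W$. So $V$ is invertible for large $p$.

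Put $U_1=C+sI$ and $L_1=V^{-1}\Lambda_3V+sI$. For $j>2k$, the vector $d_j^TU_1(-p_j)$ is the corresponding row of $V$, which $L_1(-p_j)$ annihilates. Therefore
$$
YU_1L_1=I+\sum_{j=1}^{2k}\frac{a_j\hat d_j^T}{s+p_j}
$$
with certain vectors $\hat d_j$.

Now perturb $a_1,\dots,a_k$ so that $V_1=(a_1,\dots,a_k)$ is lower triangular and invertible. Let $C_1=V_1\Lambda_1V_1^{-1}$. The matrices $C_1-p_jI$ are invertible for $k<j\le2k$. We can thus perturb $a_{k+1},\dots,a_{2k}$ so that the matrix with columns $(C_1-p_jI)a_j$ factors as $C_2V_2$, with $C_2$ unit lower triangular and $V_2$ invertible upper triangular. Put
$$
L_2=C_2^{-1}(C_1+sI),\qquad U_2=V_2\Lambda_2V_2^{-1}+sI .
$$
Then $(U_2L_2)(-p_j)\,a_j=0$ for all $j\le2k$. Hence $Z=U_2L_2\sum_{j\le2k}a_j\hat d_j^T/(s+p_j)$ has no poles and is a pencil. The perturbations can be arbitrarily small, which gives the estimate. ∎

With these pencils and a parameter $\eta>0$, we form the pair of sweeps
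$$
\mathcal S(L_1,\ U_2/\eta,\ M-U_1L_1+Z/\eta)\quad\text{followed by}\quad\mathcal S(L_2,U_1,0). \tag{4.8}
$$
Let $r_2=0$ and $\tilde g=U_1r_1$. By (4.7), the first sweep has $\delta_1=(U_1L_1)^{-1}\tilde g$ and $U_2r_1'=Z\delta_1+\eta(g-\tilde g)$. After the second sweep the residual lies in $\mathcal V_{U_1}$, with coordinate
$$
g''=g-M\tilde Y\tilde g-\eta M(U_2L_2)^{-1}(g-\tilde g). \tag{4.9}
$$

**Theorem 4.1** *For every $\varphi\in\mathcal R_{3k}$ and $\epsilon>0$ there is a block of two sweeps with $\rho(E)\le|\varphi|+\epsilon$ on $[0,\infty]$.*

*Proof* Choose $f\in\mathbb R^k$ with $f_k\ne0$ and $f^Tv_i\ne0$ whenever $v_i\ne0$. We construct $u=\sum_{j=1}^{3k}a_j/(s+p_j)$ such that
$$
f^Tu=\varphi,\qquad u(\sigma_i)=\frac{v_i}{f^Tv_i}\quad\text{whenever }v_i\ne0.
$$
For the first $k-1$ components of $u$ we use only the indices $j=1$ and $j>k$. These are $2k+1\ge n$ indices, so the interpolation problem is solvable. Its data are symmetric under conjugation, so there is a real solution. The last component is defined by $f^Tu=\varphi$, and it satisfies its interpolation conditions by (4.1). The vectors $a_2,\dots,a_k$ are multiples of $e_k$. Hence $(a_1,\dots,a_k)$ is lower triangular.

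Let $Y=(I-uf^T)M^{-1}$. By (4.6), the poles at the $\sigma_i$ cancel and $s^2Y\to I$. Thus $Y$ has the form in Lemma 4.3, with $d_j^T=-f^TM^{-1}(-p_j)$.

The vectors $d_j$ with $j>k$ span $\mathbb R^k$. Indeed, let $x$ be orthogonal to them. Then $q\,f^TM^{-1}x$ is a polynomial of degree at most $n-2<2k$ with $2k$ zeros, and so vanishes. By (4.6) and the choice of $f$, we get $v_i\tilde v_i^Tx=0$ for all $i$. Hence $M^{-1}x\equiv0$ and $x=0$. After renumbering the indices $j>k$, Lemma 4.3 applies.

Take the pair (4.8) with $\eta=1$. Its residual map has its range in $\mathcal V_{U_1}$, where $\tilde g=g$. By (4.9), $\rho(E)=\rho(I-M\tilde Y)$. The matrix $I-M\tilde Y$ approximates the bounded matrix $I-MY=Muf^TM^{-1}$ uniformly in $s$, and the latter has spectral radius $|\varphi|$. Since the spectral radius is uniformly continuous on bounded sets, the claim follows. ∎

### 4.3 Longer blocks

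Every further sweep can spend all its $n$ solves on raising the degree of the one eigenvalue.

**Lemma 4.4** *Let $U$ be a monic admissible upper triangular pencil. Let $R$ be a quotient of real monic polynomials of degree $nl$ whose denominator has only negative real zeros. Then there is a uniform limit on $[0,\infty]$ of residual maps of $l$ sweeps that acts on $\mathcal V_U$ by*
$$
r_2'=0,\qquad g'=g,\qquad Ur_1'=Tg.
$$
*Here $T$ is bounded, $T-I$ vanishes outside the first row, and $T_{11}=R$.*

*Proof* In the order before the reversal, let $P_0$ be lower bidiagonal with diagonal $s+p_1,\dots,s+p_n$ and subdiagonal entries $-1$. The components of $e_n^TP_0^{-1}$ are $\prod_{i\ge j}(s+p_i)^{-1}$. As $x$ ranges over $\mathbb R^n$, the function $\psi=e_n^TP_0^{-1}x$ therefore ranges over all real rational functions with denominator $\prod_i(s+p_i)$ that vanish at infinity. For $\nu\in\mathbb R$ and small $t>0$,
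$$
P^{-1}=(e_ne_n^T+tI)\,P_0^{-1}\,(xe_1^T+\nu e_ne_n^T+tI)
$$
defines a sweep. Its residual map converges uniformly as $t\to0$. In the reversed order, the limit is given by
$$
\delta_1=0,\qquad\delta_2=0,\qquad\delta_3=\Big(\psi\,e_1^Tr_1+\frac\nu{s+p_n}\,e_1^Tr_3\Big)e_1.
$$
This map leaves $r_2$ and $g$ unchanged and subtracts $\delta_3$ from $r_1$. We have $Ue_1=(s+p)e_1$ for some $p>0$. Any product of such maps thus acts on $\mathcal V_U$ in the stated form, apart from the value of $T_{11}$. The matrix $T$ is bounded because the maps are bounded and $\|r\|=\mathcal O(\|g\|/(1+s))$ on $\mathcal V_U$.

To compute $T_{11}$, take $g=e_1$, $r_2=0$ and $r_1=R_0e_1/(s+p)$. Since $r_3=A_{33}r_1-g$, one map replaces $R_0$ by
$$
\tilde\psi R_0+\nu\,\frac{s+p}{s+p_n},\qquad\tilde\psi=1-\psi-\nu\,\frac{e_1^TA_{33}e_1}{s+p_n}. \tag{4.10}
$$
Here $\tilde\psi$ is an arbitrary real rational function with denominator $\prod_i(s+p_i)$ and $\tilde\psi(\infty)=1-\nu$.

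We use induction on $l$, starting from $R=1$ for $l=0$. Let $\prod_{i\le n}(s+p_i)$ be a factor of the denominator of $R$. Choose $\nu\ne1$ such that the numerator of $R-\nu(s+p)/(s+p_n)$, taken over the denominator of $R$, has a real zero. If $R=(s+p)/(s+p_n)$, then $\nu=0$ will do. Otherwise take a value $\nu\neq1$ of $R(s)(s+p_n)/(s+p)$ at some $s\ge0$.

This numerator has degree $nl$ and a real zero. It therefore has a real factor of degree $n$, also when $n$ is odd. Hence $R$ has the form (4.10), with $R_0$ a quotient of monic polynomials of degree $n(l-1)$. ∎

**Theorem 4.2** *For $m\ge3$, $\varphi\in\mathcal R_{n(m-1)}$ and $\epsilon>0$ there is a block of $m$ sweeps with $\rho(E)\le|\varphi|+\epsilon$ on $[0,\infty]$.*

*Proof* Write $1-\varphi=Rq/\hat q$, with $\hat q=\prod_{j\le n}(s+p_j)$ and $R$ as in Lemma 4.4 for $l=m-2$. Let $h$ be the real vector function with denominator $\hat q$ determined by
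$$
h(\infty)=0,\qquad h(\sigma_i)=\frac{\tilde v_i}{e_1^T\tilde v_i}\quad(i=1,\dots,n). \tag{4.11}
$$
Its first component is $1-q/\hat q$. Put $Y=M^{-1}(I-e_1h^T)$. By (4.6), the poles at the $\sigma_i$ cancel, so $Y$ is a sum of $n$ terms $a_jd_j^T/(s+p_j)$.

The limit $s^2Y\to I$ implies $\sum_jp_ja_jd_j^T=-I$. Hence $k$ of the $d_j$ are independent, and we give them the indices $2k+1,\dots,3k$. The other terms receive the indices $k+1,\dots,2k$ and, for odd $n$, the index $1$. After filling up with zero terms, Lemma 4.3 applies.

Apply the map of Lemma 4.4 with $U=U_1$, and then the pair (4.8). The composition has its range in $\mathcal V_{U_1}$. By (4.9), it acts there as $I-M\tilde YT+\mathcal O(\eta)$, uniformly in $s$. The matrix
$$
I-MYT=I-(I-e_1h^T)T
$$
vanishes outside the first row. Its $(1,1)$ entry is $1-Rq/\hat q=\varphi$, so its spectral radius is $|\varphi|$.

Now choose first $\tilde Y$ close to $Y$, then $\eta$ small, and finally $m-2$ sweeps whose residual map is close to the limit in Lemma 4.4. Each step changes the spectral radius arbitrarily little, uniformly in $s$. ∎

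*Remark 4.1* These blocks satisfy $E=0$ at $s=\infty$. There the iteration matrix of the first sweep in (4.8) has its range in the third block, and that of the second sweep annihilates this block. The blocks thus retain the property $E(z)=\mathcal O(z)$ as $z\to0$ for QSDC, and $E(-\infty)=0$ for DSDC.

*Remark 4.2* Iterations with one nonzero eigenvalue have been designed for methods with few stages in [5]. The rank one modifications of $M^{-1}$ used above are a form of pole placement, as known from control theory. The point of Theorems 4.1 and 4.2 is that forward sweeps can realize them for every $n$.

## 5 Optimal contraction rates

### 5.1 The scalar problem

It remains to find small elements of $\mathcal R_N$. We use the variable $w=\theta_{p_*}(z)$, so that $z=p_*\big(\frac{1-w}{1+w}\big)^2$. The negative $z$-axis corresponds to $|w|=1$, the positive one to $(-1,1)$, and $s=\infty$ to a point $w_\infty\in\{-1,1\}$. For real $x_j\in(-1,1)$ consider the Blaschke products
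$$
B(w)=\prod_{i=1}^n\frac{w-w_i}{1-\bar w_iw},\qquad\Theta(w)=\prod_{j=1}^N\frac{w-x_j}{1-x_jw}.
$$
Up to sign, $\Theta$ is the product $\prod_j\theta_{p_j}$ with $x_j=\theta_{p_*}(p_j)$. The following construction uses the symmetrization familiar from Chebyshev and Faber approximation.

**Lemma 5.1** *Let $\Gamma$ be a finite union of circles in the open unit disc that winds once around each $w_i$. Let $|x_j|\le\bar x<1$ and $x_j\ne w_i$ for all $i,j$. There is a constant $C$, depending only on $\Gamma$ and $\bar x$, with the following property. If*
$$
\Delta:=C\sqrt N\,\max_\Gamma|\Theta/B|\le\tfrac12,
$$
*then some $\varphi\in\mathcal R_N$ with poles among the $x_j$ satisfies $|\varphi|\le2\Delta$ for all $z\le0$.*

*Proof* Let $H^2$ be the Hardy space of the disc with real Taylor coefficients. Let $\Pi$ be the orthogonal projection onto the negative powers of $w$ on the unit circle. For $\chi\in H^2$ put
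$$
F=\frac B\Theta\,\Pi\Big(\frac{\chi\Theta}B\Big),\qquad\text{where}\quad\Pi\Big(\frac{\chi\Theta}B\Big)(w)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\chi(\zeta)\Theta(\zeta)}{B(\zeta)}\,\frac{d\zeta}{w-\zeta}\quad(|w|=1).
$$
The integral is the sum of the principal parts of $\chi\Theta/B$. Hence $F$ is rational, $\Theta F$ is analytic in the disc, and $F(w_i)=\chi(w_i)$. Moreover, $\|F\|_{L^2}\le C_\Gamma\max_\Gamma|\Theta/B|\,\|\chi\|_{H^2}$.

The function $F_-=\Pi F$ has denominator $\prod_j(w-x_j)$ and vanishes at infinity. These functions form a space of dimension $N$. Its orthonormal Malmquist basis [16] consists of the functions $\sqrt{1-x_j^2}/(w-x_j)$ times factors of modulus one on the circle. Therefore
$$
\max_{|w|=1}|F_-|\le\sqrt{N\,\frac{1+\bar x}{1-\bar x}}\ \|F\|_{L^2}.
$$

Define linear operators by
$$
(\Phi\chi)(w)=F_-(w)+F_-(1/w)-2F_-(w_\infty),\qquad\Psi\chi=\Phi\chi-F\in H^2.
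$$
For a suitable $C$, both $\max_{|w|=1}|\Phi\chi|$ and $\|\Psi\chi\|_{H^2}$ are at most $\Delta\|\chi\|_{H^2}$. The equation $\chi+\Psi\chi=1$ thus has a solution with $\|\chi\|_{H^2}\le2$.

Let $\varphi=\Phi\chi$. Then $\varphi(w_i)=\chi(w_i)+(\Psi\chi)(w_i)=1$ and $\varphi(w_\infty)=0$. Since $\varphi$ is invariant under $w\mapsto1/w$, it is a real rational function of $z$. It has at most $N$ poles, all on the positive $z$-axis. So $\varphi\in\mathcal R_N$. ∎

### 5.2 Two alternating sweeps

The obstruction of Theorem 3.1 disappears as soon as a second sweep is allowed.

**Theorem 5.1** *There are constants $C,c>0$ such that $J^\rho_{n,2}\le Ce^{-cn}$ for all $n\ge2$.*

*Proof* At the point $w=(1-\mathrm iy)/(1+\mathrm iy)$ of the unit circle, the radial derivative of $\log|B|$ is
$$
\sum_i\frac{1-|w_i|^2}{|w-w_i|^2}=\sum_i\frac{(1+y^2)\operatorname{Re}\zeta_i}{|\zeta_i-\mathrm iy|^2}.
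$$
Let $a=\operatorname{Re}\zeta_i$, $b=|\zeta_i|^2<1$ and $t=y^2$. The mean of the terms for $\zeta_i$ and $\bar\zeta_i$ is
$$
\frac{a(1+t)(t+b)}{(t-b)^2+4a^2t}\le\frac1a.
$$
To see this, note that the inequality $a^2(1+t)(t+b)\le(t-b)^2+4a^2t$ is affine in $a^2\in[0,b]$. It is trivial for $a^2=0$, and for $a^2=b$ it reduces to $b(1+t)\le t+b$.

By (3.3), the radial derivative is therefore at most $n\sqrt{13/6}<1.472\,n$. Since $|w_i|<0.44$, the second radial derivative is $\mathcal O(n)$ uniformly on $\frac12\le|w|\le1$. Hence there is $\varrho\in(\frac12,1)$, independent of $n$, such that $|B|\ge\varrho^{1.48n}$ on the circle $\Gamma$ of radius $\varrho$.

We have $w_i\ne0$ by (2.3), so we may take $\Theta=w^{3k}$ in Lemma 5.1. As $3k\ge1.5(n-1)$, we get $\Delta=\mathcal O(\sqrt n\,\varrho^{0.02n})$. Theorem 4.1 proves the claim for large $n$. The remaining $n$ are covered by enlarging $C$. ∎

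By Theorem 3.2 and Lemma 3.1, the decay cannot be faster than exponential.

### 5.3 Long blocks

**Theorem 5.2** *For every $n\ge2$,*
$$
\lim_{m\to\infty}\big(J^\rho_{n,m}\big)^{1/m}=\lim_{m\to\infty}\big(J^{\rm norm}_{n,m}\big)^{1/m}=\lim_{m\to\infty}\big(J^{\rm end}_{n,m}\big)^{1/m}=\kappa_n^n .
$$

*Proof* By Theorem 3.2, it suffices to bound the norm objective from above. Let $\kappa_n<\kappa<\kappa'<1$. By (3.2) there is a Blaschke product $\Theta_0$ of some degree $N_0$, with real zeros, such that $|\Theta_0(w_i)|<\kappa^{N_0}$ for all $i$. We may assume that its zeros differ from the $w_i$. The inequality persists on a union $\Gamma$ of small circles around the $w_i$.

Apply Lemma 5.1 to $\Theta=\Theta_0^l$ with $l=\lfloor n(m_1-1)/N_0\rfloor$. Since $\mathcal R_N\subset\mathcal R_{N+1}$, Theorem 4.2 yields for large $m_1$ a block of $m_1$ sweeps with $\sup_{z\le0}\rho(E(z))<\kappa'^{\,nm_1}$.

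The matrix $E$ is continuous on the compact set $[-\infty,0]$, so its resolvent is uniformly bounded on the circle of radius $\kappa'^{\,nm_1}$. Cauchy's formula gives $\|E(z)^j\|\le C\kappa'^{\,nm_1j}$ for all $j$ and all $z\le0$. Repeating the block and adding fewer than $m_1$ fixed sweeps, we obtain $\limsup_m(J^{\rm norm}_{n,m})^{1/m}\le\kappa'^{\,n}$. ∎

Let $p$ be the modulus of the pole with the largest argument. If this pole maximizes $|\theta_p(\mu_i)|$, then $\kappa_n=\tan(\phi_n/4)$. Evaluating the zeros of (2.2) shows that this is the case for $n\le5$ and gives Tab. 5.1.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\phi_n$ | 35.3° | 48.7° | 56.1° | 60.8° |
| $\kappa_n$ | 0.155 | 0.216 | 0.250 | 0.272 |
| $\kappa_n^n$ | 0.024 | 0.010 | 0.0039 | 0.0015 |

**Table 5.1** Optimal contraction factor $\kappa_n^n$ per sweep for long blocks on $n$ Radau-IIa points.

*Remark 5.1* The proof of Theorem 3.2 applies to any bounded rational iteration matrix that has a denominator of degree $nm$ with positive zeros and fixes the eigenvectors at the $\mu_i$. Dense transformations between the solves would therefore not improve the rate in Theorem 5.2.

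## 6 Pre-asymptotic contraction

A small spectral radius leaves open how many sweeps pass before the error decreases. We now show that, for suitable blocks, this number is bounded independently of $n$.

**Theorem 6.1** *For every $\kappa\in(\sqrt2-1,1)$ there are $n_0$ and $m_0$ such that*
$$
\kappa_n^{nm}\le J^{\rm norm}_{n,m}\le\kappa^{n(m-m_0)}\qquad\text{for all }n\ge n_0,\ m\ge m_0.
$$
*For $\kappa=1/2$ one can take $n_0=2$.*

*Proof* The lower bound is Theorem 3.2. By Lemma 3.1, we can choose $n_0$ and $\varrho$ with $\sup_{n\ge n_0}\max_i|w_i|<\varrho<\kappa$. On the circle of radius $\varrho$ we have $|B|\ge e^{-\mathcal O(n)}$. Let $N=n(m-4)$. Once $m$ exceeds a constant, Lemma 5.1 with $\Theta=w^N$ provides $\varphi\in\mathcal R_N$ with all poles at $z=p_*$ and $|\varphi|\le e^{\mathcal O(n)}\kappa^N$. We separate the poles slightly, as in Section 4. It then suffices to show
$$
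J^{\rm norm}_{n,m}\le e^{\mathcal O(n)}\sup_{s\ge0}|\varphi(s)|. \tag{6.1}
$$

*The block.* Take $h$, $Y$, $T$ and the pencils from the proof of Theorem 4.2 for this $\varphi$. We apply, in this order,

1. the sweep $\mathcal S((s+1)I,U_1,0)$,
2. the pair (4.8),
3. the $m-5$ sweeps of Lemma 4.4,
4. the pair (4.8) with its second sweep replaced by $\mathcal S(L_2,(s+1)I,0)$.

The first sweep leads into $\mathcal V_{U_1}$, with coordinate $g-Mr_1/(s+1)$. Up to an arbitrarily small error, the other sweeps multiply this coordinate by $(I-MYT)(I-MY)=\varphi\,e_1h^T$. The final residual lies in $\mathcal V_{(s+1)I}$. Choosing the approximations in the same order as before, we approximate the residual map
$$
r\mapsto\frac\varphi{s+1}\begin{pmatrix}I\\0\\K_{33}-I\end{pmatrix}e_1h^T\Big(g-\frac{Mr_1}{s+1}\Big) \tag{6.2}
$$
uniformly in $s$ and to any accuracy.

With the definitions (4.5) and (4.11), formula (6.2) keeps its form under similarities $\operatorname{diag}(V,1,V)$ with $V$ upper triangular. Take $V=U_0$ from Lemma 4.1. We may then evaluate (6.2) in the basis given by $X$, the reversal, and $\operatorname{diag}(K_{13},1,I)$. In this basis, $h(\sigma_i)$ is the reversed third block of $\beta(\mu_i)$.

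The matrix $E$ is the residual map conjugated by $A$. Hence (6.1) follows if
$$
\|K\|,\qquad\|K_{13}^{-1}\|,\qquad\gamma^{-1},\qquad\|A\|\,\|A^{-1}\|,\qquad\|h\|
$$
are all bounded by $e^{\mathcal O(n)}$ for $s\ge0$. Here $K$, $K_{13}$ and $A$ refer to the original basis.

*The matrices.* The bound on the leading coefficient of $\ell_i$ gives $\prod_{j\ne i}|c_i-c_j|\ge e^{-\mathcal O(n)}$. Moreover, $\prod_jc_j=\binom{2n-1}n^{-1}\ge4^{-n}$. All factors are at most one, so the same bounds hold for partial products. The Lagrange and Hermite basis polynomials on any subset of $\{0,c_1,\dots,c_n\}$, with at most double nodes, therefore have coefficients of size $e^{\mathcal O(n)}$. This bounds $K$ and $K^{-1}$, and (4.4) bounds $\gamma^{-1}$.

Inverting $K_{13}$ amounts to finding $y\in\mathbb P_n$ with $y(0)=0$ and prescribed values and derivatives at $c_1,\dots,c_k$. For odd $n$, either $y$ or $y'$ must also vanish at $c_{k+1}$. This is achieved by adding a multiple of $t\prod_{i\le k}(t-c_i)^2$, whose value and derivative at $c_{k+1}$ are at least $e^{-\mathcal O(n)}$. Thus $\|K_{13}^{-1}\|\le e^{\mathcal O(n)}$.

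From $\langle Kx,x\rangle_b\ge0$ we get $\|Ax\|_b^2\ge\|Kx\|_b^2+s^2\|x\|_b^2$. Together with $n^{-2}\le b_i\le1$, this bounds $\|A\|\,\|A^{-1}\|$.

*The interpolant.* Put $\varsigma=n$ for DSDC and $\varsigma=1/(3n)$ for QSDC. By (2.3), all $|\sigma_i|$ and $p_j$ lie in $[\varsigma,3\varsigma]$. Let $\tilde\beta$ be the reversed third block of $\beta$, regarded as a function of $s$. By Lemma 2.1(b), it is analytic and bounded by $e^{\mathcal O(n)}$ on the annulus $\varsigma/2\le|s|\le6\varsigma$. Hermite's formula over the boundary of the annulus reads
$$
\hat q(s)h(s)=\frac1{2\pi\mathrm i}\oint\tilde\beta(\zeta)\,\frac{\hat q(\zeta)}{q(\zeta)}\,\frac{q(\zeta)-q(s)}{\zeta-s}\,d\zeta .
$$
The contour has length $13\pi\varsigma$. On it, $|\hat q/q|\le18^n$, and the difference quotient is at most $n(s+9\varsigma)^{n-1}$ in modulus. Since $\hat q(s)\ge(s+\varsigma)^n$, we obtain $\|h(s)\|\le e^{\mathcal O(n)}$ for $s\ge0$. This proves (6.1). ∎

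**Corollary 6.1** *Let $m(n,\epsilon)$ be the least number of sweeps with which $\sup_{z\le0}\|E(z)\|\le\epsilon$ can be achieved. There are constants $C,c>0$ such that for all $n\ge2$ and $0<\epsilon<1$,*
$$
c\Big(1+\frac{\log\epsilon^{-1}}n\Big)\le m(n,\epsilon)\le C\Big(1+\frac{\log\epsilon^{-1}}n\Big).
$$
*If both $n$ and $n^{-1}\log\epsilon^{-1}$ tend to infinity, the number of solves satisfies*
$$
n\,m(n,\epsilon)\sim\frac{\log\epsilon^{-1}}{\log(1+\sqrt2)}.
$$

*Proof* The upper bounds follow from Theorem 6.1. The lower bounds follow from $m\ge1$ and Theorem 3.2, since $\inf_n\kappa_n>0$ and $\kappa_n\to\sqrt2-1$ by Lemma 3.1. ∎

The same number $\sqrt2-1$ is known from Andersson's theorem on approximating the exponential on a half line by rational functions with one real pole [1].

*Remark 6.1* For $\dot y=-\mathcal Ay+f(t)$ with symmetric positive semidefinite $\mathcal A$, a block multiplies the iteration error by $E(-\tau\mathcal A)$. The upper norm bounds therefore hold for such semidiscrete diffusion equations, for every mesh, step size and initial iterate.

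## Conclusion

On Radau-IIa grids and the negative real axis, the freedom to change the sweep decides what SDC can achieve. A repeated sweep has a contraction factor bounded away from zero. Two alternating sweeps can have one that is exponentially small in the number of nodes. Long blocks gain the factor $\kappa_n<0.44$ per implicit solve on average, and this is optimal.

The constructions solve the design problems as posed, without constraints on the coefficients. They use inverses of ill-conditioned matrices and sweeps close to singular limits, and the constants in Theorems 5.1 and 6.1 have not been optimized. How much of the optimal rate survives under a bound on the coefficients, or for Jacobians that vary strongly within a step, remains open.
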